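# Passes versus Memory for $(1-1/e)$-Approximate Submodular Maximization on Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Summarizing a large dataset often amounts to maximizing a monotone submodular function under a cardinality constraint $k$. On a stream of $n$ elements, the P-Pass algorithm of Norouzi-Fard et al. (2018) comes within $\varepsilon$ of the ratio $1-1/e$ in $O(1/\varepsilon)$ passes. How many of these passes can a larger memory save? We show that with memory $n^\delta$, for any $\delta<1/2$, the number of passes needed is $\Theta(\min\{1/\varepsilon,\,1/\sqrt{\delta\varepsilon}\})$. The lower bound is unconditional and holds for explicit instances of maximum coverage. At $\delta=1/2$ the trade-off for coverage functions collapses, and two passes attain exactly $1-1/e$. Thus $\sqrt n$ is the memory threshold for reaching this ratio on coverage functions in a constant number of passes. The collapse needs superpolynomial time: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, efficient algorithms obey the same trade-off for every $\delta<1$.

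## 1. Introduction

Many datasets are too large to hold in memory but can be scanned a few times. A common task is to select from such a dataset $k$ elements that represent it well, with quality measured by a monotone submodular function. Offline, Greedy is a $(1-1/e)$-approximation (Nemhauser et al., 1978). Beating this ratio by a constant is NP-hard (Feige, 1998), and in a constant number of passes it takes nearly linear memory (McGregor & Vu, 2017).

With one pass and small memory, the best ratio is $1/2$ (Badanidiyuru et al., 2014; Feldman et al., 2020). Norouzi-Fard et al. (2018) showed how further passes help. Their Two-Pass algorithm attains $5/9$, and their P-Pass algorithm attains
$$1-\Big(\frac p{p+1}\Big)^p=1-\frac1e-\frac{1+o(1)}{2ep}$$
in $p$ passes. Hajiaghayi et al. (2026) recently proved that a loss of $1/(20000p)$ is unavoidable for algorithms with polynomially many queries and $k^2/2^{64p}$ bits of memory. Their streams have length $k^{O(p)}$.

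That bound leaves open what can be done with memory $n^{0.1}$ or $\sqrt n$, which is still a vanishing fraction of the data. How far can P-Pass be improved with such memory? Can finitely many passes reach $1-1/e$ itself?

Our main result limits the improvement at every memory exponent below $1/2$.

**Theorem 1.1 (Main Theorem).** *Let $p,d\ge1$ be integers, and set*
$$T=\Big\lceil\frac{p+2}d\Big\rceil,\qquad \gamma=\frac1{(d+10\sqrt d)\,T^2}.$$
*For every $\alpha>1-e^{-1+\gamma/2}$ there is a constant $k$ such that any $p$-pass $\alpha$-approximation for maximum $k$-coverage uses $\Omega(n^{1/(d+1)})$ bits of memory. This holds for randomized algorithms with unlimited computation, on a universe of size $O(\log^2n)$. The hidden constants depend on $p,d,\alpha$.*

For $d\le p$ the loss is $\Omega(d/p^2)$. For $d=p+2$ it is $(1-o(1))/(2ep)$, which strengthens the bound of Hajiaghayi et al. and needs no limit on queries.

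Is a loss that decays like $1/p^2$ achievable? It is, by adding a sampling step to P-Pass.

**Theorem 1.2.** *For integers $p,d\ge1$ and $\varepsilon\in(0,1)$, there is a polynomial-time $p$-pass algorithm for monotone submodular maximization with ratio*
$$1-\exp\Big(-1+\frac{(d+1)(p+1)}{2p^3}\Big)-\varepsilon .$$
*It uses $O\big(\varepsilon^{-1}p\,k\,(n/k)^{1/(d+1)}\log 2k\big)$ memory and queries only feasible sets.*

For $1\ll d\ll p$, both theorems give the loss $(1+o(1))\,d/(2ep^2)$. Together they determine the pass complexity.

**Corollary 1.3.** *Let $0<\delta<1/2$ and $0<\varepsilon<1/10$. Let $p^\ast$ be the least number of passes in which memory $n^\delta\operatorname{poly}(k,\log n)$ allows the ratio $1-1/e-\varepsilon$. Both for monotone submodular functions and for coverage functions,*
$$p^\ast=\Theta\big(\min\{1/\varepsilon,\ 1/\sqrt{\delta\varepsilon}\}\big),$$
*with absolute constants. For fixed $\delta$ and $\varepsilon\to0$, we have $p^\ast=(1\pm O(\sqrt\delta)\pm o(1))/\sqrt{2e\delta\varepsilon}$.*

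One might expect the condition $\delta<1/2$ to be an artifact of the proof. In fact the problem changes abruptly at this point.

**Theorem 1.4.** *For weighted coverage functions, there is a two-pass algorithm with ratio $1-1/e-\varepsilon$ and memory $O(\sqrt{nk/\varepsilon^3})$. With memory $O(k^2\sqrt n)$ it attains the ratio $1-1/e$ exactly.*

By Theorem 1.1 with $d=1$, no constant number of passes attains $1-1/e$ for all $k$ with $o(\sqrt n)$ bits. So for every fixed $p\ge2$, the optimal memory exponent for coverage functions is exactly $1/2$. This class includes the graph coverage and exemplar clustering objectives on which Two-Pass was evaluated.

The algorithm of Theorem 1.4 takes exponential time, and it is unlikely that polynomial time suffices.

**Theorem 1.5.** *Let $p,d,\alpha$ be as in Theorem 1.1 and let $\delta<1/d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, maximum coverage on a universe $U$ has no polynomial-time $p$-pass $\alpha$-approximation with $n^\delta\operatorname{poly}(k,|U|,\log n)$ bits of memory. Under the same assumption, Corollary 1.3 holds for polynomial-time algorithms for all $\delta<1$.*

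**Related work.** Besides P-Pass, algorithms with $O(1/\varepsilon)$ passes were given by McGregor and Vu (2017) and by Huang and Kakimura (2018). Polynomial memory has mostly been studied in distributed models, through sampling and filtering (Kumar et al., 2015; Barbosa et al., 2016). Liu and Vondrák (2019) implement the thresholds of P-Pass in MapReduce with memory about $\sqrt{nk}$, and show that these thresholds are optimal for their scheme. Assadi and Khanna (2018) prove round–communication trade-offs for distributed coverage. Assadi and Sundaresan (2026) prove a three-way streaming trade-off for set cover.

The closest lower bound to ours is that of Hajiaghayi et al. (2026). We share with it, and with Chakrabarti and Wirth (2016), the idea of nested choices that are revealed only after the relevant sets have passed. Our inner gap instance is that of McGregor and Vu. Our "races" are inspired by the one-pass construction of Feldman et al. (2020). The pointer-chasing lemma is standard in kind (Nisan & Wigderson, 1993), and we prove the version we need. The new ingredients are the chain of linked stages, which lasts $p$ passes although each set carries only $d$ labels, and its analysis by a change of measure.

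Theorem 1.2 uses the reweighting idea of Clarkson (1995), which Assadi et al. (2019) also used in streams. Theorem 1.4 combines filtering with a fact shown by Fu et al. (2026) for consistent maximization: for coverage functions, a maximizer of the Poisson relaxation stays $(1-1/e)$-competitive when arbitrary further elements are adjoined. We prove the variant we need, including the slack that removes $\varepsilon$.

## 2. Preliminaries

Let $V$ be a ground set of $n$ elements, and let $f:2^V\to\mathbb R_+$ be monotone and submodular with $f(\emptyset)=0$. We write $f(z|S)=f(S\cup\{z\})-f(S)$. The goal is to maximize $f(S)$ subject to $|S|\le k$, where $k\le n$. We let $\mathcal O$ be an optimal set and put $\mathrm{OPT}=f(\mathcal O)$, which we assume is positive.

The function $f$ is a *weighted coverage function* if each element is a subset of a universe $U$ with weights $w_u\ge0$, and $f(S)$ is the weight of the union of $S$. *Maximum coverage* is the case of unit weights, with the sets given explicitly.

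### Streaming model

The algorithm knows $n$ and $k$, and every pass presents the elements in the same adversarial order. The output is a list of at most $k$ stream positions. An $\alpha$-approximation must reach $\alpha\cdot\mathrm{OPT}$ with probability at least $2/3$.

Our algorithms query $f$ only on elements that they hold, and their memory is the number of stored elements and numbers. Our lower bounds count the bits kept between arrivals and allow any encoding. A set in Theorem 1.1 takes $O(\log^2n)$ bits, so that theorem also applies to the first measure, up to this factor.

### Sampling

Both algorithms use a form of the sampling lemma of Gärtner and Welzl (2001).

**Lemma 2.1.** *Let $\operatorname{pick}$ be a map with $\operatorname{pick}(R)\subseteq R$ for all $R\subseteq V$. If $R$ contains each $z$ independently with probability $\pi(z)$, then*
$$\sum_z\pi(z)\Pr[z\in\operatorname{pick}(R\cup\{z\})]=\mathbb E\,|\operatorname{pick}(R)|.$$

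*Proof.* The events $z\in R$ and $z\in\operatorname{pick}(R\cup\{z\})$ are independent. Their intersection is the event $z\in\operatorname{pick}(R)$. ∎

## 3. Overview of the Hard Instance

This section is informal. The proof of Theorem 1.1 is in Appendix A.

Each set is the product of an *outer event* and an *inner set*. Some $M$ inner sets cover the inner universe. However, a small-memory algorithm cannot distinguish this from the case where any $j$ inner sets leave an $e^{-j/M}$ fraction uncovered.

Let $Z$ be the number of chosen sets whose outer event contains a random point, divided by $M$. The algorithm in effect leaves $\mathbb E\,e^{-Z}$ uncovered, and $\mathbb EZ\le1$. To get close to $1/e$, it needs $Z\approx1$ almost everywhere. We design outer events that tile the space, but whose tiling is hard to find.

**Case: $d=1$.** The space consists of $T$ equal *links*, and each point has a random bit $h(a)$ for every label $a\in[N]$. Stage $i$ has one event for each label $a$. This event contains the points of link $i$ with $h(a)=1$ and the points of link $i+1$ with $h(g_{i+1}(a))=0$, where $g_{i+1}$ is a random function.

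The events tile the space when their labels follow the pointer chain $1,\ g_1(1),\ g_2(g_1(1)),\dots$. Stage $0$ offers only the correct label. The stages arrive in reverse order, so $p$ passes do not reveal the correct label of the last stage.

The fraction of correct labels in the solution must therefore fall from $1$ to $0$. A drop of $x$ across a link costs order $x^2$ on that link. Spreading the drop evenly gives a loss of order $1/T^2\approx1/p^2$.

**Case: $d>1$.** With less memory for the algorithm, we can afford $d$ labels per event. Each stage now also splits its points through $d-1$ nested *races*. In a race, a point goes to the first child whose coin shows $1$. Each child has $N$ candidate coins, and only its later siblings know which one counts.

A stage then holds the algorithm for $d$ passes, so $T\approx p/d$ stages suffice. Each race contributes a loss of order $1/(dT)^2$, for a total of order $d/p^2$.

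To handle all solutions at once, we tilt the distribution of points slightly, so that every event the algorithm can find becomes less likely. Jensen's inequality turns this into a lower bound on $\mathbb E\,e^{-Z}$.

## 4. Two-Pass Algorithm for Coverage Functions

In this section we prove Theorem 1.4. We may assume that $1/\varepsilon$ is an integer. For $x\in\mathbb R_+^V$ and $u\in U$, let $x(u)=\sum_{z\ni u}x_z$, and define
$$F(x)=\sum_u w_u\big(1-e^{-x(u)}\big),\qquad F_z(x)=\sum_{u\in z}w_ue^{-x(u)}.$$
The quantity $F_z(x)$ is the expected marginal gain of $z$ on a set that contains each $z'$ independently with probability $1-e^{-x_{z'}}$. It can therefore be computed by value queries.

Suppose that $x$ has total mass $b\in[k]$, and let $Y$ consist of $b$ independent draws from $x/b$. Then $Y$ covers $u$ with probability $1-(1-x(u)/b)^b\ge1-e^{-x(u)}$. Hence
$$\sum_zx_zF_z(x)=\sum_uw_u\,x(u)e^{-x(u)}\le F(x)\le\mathrm{OPT}.\tag{1}$$

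The *budgets* are the numbers $\min\{j\lceil\varepsilon k\rceil,k\}$ for $j=1,\dots,1/\varepsilon$. Let $H=9k/\varepsilon^3$. Ties are broken by stream position.

> **Algorithm 1: Sample-and-Keep**
>
> 1. **First pass.** Store the first element $z_0$, and a sample $R$ that contains each element independently with probability $\pi=\min\{1,\sqrt{H/n}\}$. Compute $\Gamma\in[\mathrm{OPT}/4,\mathrm{OPT}]$ with the deterministic one-pass $O(k)$-memory algorithm of Chakrabarti and Kale (2014).
> 2. For each budget $b$, let $x$ put mass $b$ on $z_0$, and repeat the following.
>    - Let $z^+$ maximize $F_z(x)$ over $R\cup\{z_0\}$, and let $z^-$ minimize it over the support of $x$.
>    - If $F_{z^+}(x)\le e^\varepsilon F_{z^-}(x)+\varepsilon\Gamma/k$, save $x^b=x$ and $t_b=F_{z^+}(x)$, and stop.
>    - Otherwise move mass $\varepsilon$ from $z^-$ to $z^+$.
> 3. **Second pass.** Store every $z$ that has $F_z(x^b)>t_b$ for some budget $b$.
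> 4. Return the best feasible set of stored elements.

**Lemma 4.1.** *The expected memory of Algorithm 1 is $O(\sqrt{nk/\varepsilon^3})$.*

*Proof.* The coordinates of $x$ stay multiples of $\varepsilon$. Removing mass $\varepsilon$ from $z^-$ lowers $F$ by $(e^\varepsilon-1)F_{z^-}(x)$. Adding it to $z^+$ then raises $F$ by at least $(1-e^{-\varepsilon})F_{z^+}(x)$. The net gain of a move is thus at least
$$(1-e^{-\varepsilon})\big(F_{z^+}(x)-e^\varepsilon F_{z^-}(x)\big)\ge\frac{\varepsilon^2\,\mathrm{OPT}}{8k}.$$
By (1), each budget makes at most $8k/\varepsilon^2$ moves. Let $\operatorname{pick}(R)$ be the set of elements of $R$ that ever serve as $z^+$. Then $|\operatorname{pick}(R)|\le H$.

If $z\notin\operatorname{pick}(R\cup\{z\})$, the runs of step 2 on $R$ and on $R\cup\{z\}$ coincide, so step 3 does not store $z$. By Lemma 2.1, step 3 stores at most $H/\pi$ elements in expectation, and it stores none if $\pi=1$. Step 1 stores $\pi n+O(k)$ elements in expectation. The saved vectors have at most $\varepsilon^{-1}\min\{n,k/\varepsilon\}$ nonzero entries. The total is $O(\sqrt{nH})$. ∎

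**Lemma 4.2.** *Algorithm 1 always returns value at least $(1-1/e-4\varepsilon)\mathrm{OPT}$. If $\varepsilon=1/(600k)$, it returns at least $(1-1/e)\mathrm{OPT}$.*

*Proof.* Let $\mathcal O_1$ be the stored part of $\mathcal O$, and let $\mathcal O_2$ be the rest. We may assume $\mathcal O_2\neq\emptyset$. Take the smallest budget $b\ge|\mathcal O_2|$, so that $b<|\mathcal O_2|+\varepsilon k$. Let $x=x^b$, and draw $Y$ as above.

Every $o\in\mathcal O_2$ has $F_o(x)\le t_b$. The stopping rule and (1) give
$$\sum_{o\in\mathcal O_2}F_o(x)\le e^\varepsilon\sum_zx_zF_z(x)+\varepsilon\Gamma\le\sum_zx_zF_z(x)+3\varepsilon\,\mathrm{OPT}.$$
Let $m_u$ be the number of elements of $\mathcal O_2$ that cover $u$, and put
$$\psi_u=\Pr[\mathcal O_1\cup Y\text{ covers }u]+(m_u-x(u))\,e^{-x(u)}.$$
The previous inequality says that
$$\mathbb E f(\mathcal O_1\cup Y)\ge\sum_uw_u\psi_u-3\varepsilon\,\mathrm{OPT}.\tag{2}$$

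Fix $u$ and write $t=x(u)$. We always have $\psi_u\ge1-e^{-t}-te^{-t}\ge0$. If $\mathcal O_1$ covers $u$, then $\psi_u\ge1-te^{-t}\ge1-1/e$. If $\mathcal O_2$ covers $u$, then
$$\psi_u\ge1-te^{-t}+\big[e^{-t}-(1-t/b)^b\big]\ge1-1/e.\tag{3}$$
So some set of at most $(1+\varepsilon)k$ stored elements has value at least $(1-1/e-3\varepsilon)\mathrm{OPT}$. By submodularity, one of its feasible subsets keeps a $1/(1+\varepsilon)$ fraction of the value. This proves the first claim.

Now let $\varepsilon=1/(600k)$. Then $b=|\mathcal O_2|$, so $\mathcal O_1\cup Y$ is feasible. If $f(\mathcal O_1)\ge(1-1/e)\mathrm{OPT}$ we are done. Otherwise $\mathcal O_2$ covers weight at least $\mathrm{OPT}/e$.

We claim that (3) holds with slack $1/(70k)$. For $t\notin[1/2,2]$ we have $te^{-t}<1/e-1/70$. For $t\in[1/2,2]$, the bound $(1-t/b)^b\le e^{-t-t^2/(2b)}$ shows that the bracket is at least $e^{-2}(1-e^{-1/(8k)})\ge1/(70k)$.

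The total slack in (2) is therefore at least $\mathrm{OPT}/(70ek)$. This exceeds $3\varepsilon\,\mathrm{OPT}=\mathrm{OPT}/(200k)$. ∎

To obtain Theorem 1.4, rescale $\varepsilon$ and abort if the memory exceeds ten times the bound of Lemma 4.1. This happens with probability at most $0.1$.

## 5. Conclusion

With memory $n^\delta$, the $\Theta(1/\varepsilon)$ passes of P-Pass can be reduced to $\Theta(\min\{1/\varepsilon,1/\sqrt{\delta\varepsilon}\})$. No further reduction is possible when $\delta<1/2$, or for efficient algorithms when $\delta<1$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For coverage functions with $\delta\ge1/2$ and unlimited time, two passes suffice. We leave open the case of general submodular functions with $\delta\ge1/2$ and unlimited time.

## A. Analysis of the Hard Instance

Fix $p,d,T,\gamma$ and $\alpha\le1$ as in Theorem 1.1. Define
$$\alpha_0=1-e^{-1+\gamma/2},\quad \zeta=\frac{\alpha-\alpha_0}5,\quad \eta=\frac1{\sqrt d},\quad q=1-\gamma,\quad \beta=1-\frac\eta2,\quad \theta=\frac{\gamma T}{q\beta}.$$
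Let $\mathrm{kl}$ denote the relative entropy of two Bernoulli distributions, in nats, and let $\lambda'=(1+\theta)\lambda$. As $\lambda\to0$, the ratio $\mathrm{kl}(\lambda'\|\lambda)/\lambda'$ tends to $\ln(1+\theta)-\theta/(1+\theta)$, which is less than $\theta^2/2$. So we can fix $\lambda>0$ with
$$\lambda'<1\qquad\text{and}\qquad \mathrm{kl}(\lambda'\|\lambda)/\lambda'\le\theta^2/2.\tag{4}$$
Let $B=\lceil d/(\lambda\zeta)\rceil$. All of these are constants, while the number of labels $N$ will grow.

### A.1. The outer events

**The tree.** Take an ordered tree of depth $Td$. A node at depth $t-1$ has one child if $d$ divides $t$, and $B$ children otherwise. We write $wc$ for child $c$ of $w$, and we identify a leaf $v$ with its sequence of choices $(v_1,\dots,v_{Td})$.

Each non-root node $w$ has a function $g_w:[N]\to[N]$. At the leaves, $g_w\equiv1$. All other $g_w$ are independent and uniformly random. The *true labels* are defined by
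$$a^\ast(\text{root})=1,\qquad a^\ast(wc)=g_{wc}(a^\ast(w)).$$
Until Section A.3 we regard the functions as fixed.

**Points.** A point consists of the following independent parts:

- a uniform stage $I\in\{0,\dots,T-1\}$ and a uniform leaf $y$;
- a flag that makes it a *link point* with probability $\eta$;
- fair bits $h(a)$ for $a\in[N]$;
- a *race* for each tuple $(w;a_0,\dots,a_j)$, where $0\le j\le d-2$, $w$ is a non-leaf node whose depth is $j$ modulo $d$, and $a_0,\dots,a_j\in[N]$.

A race consists of a uniform start $c_0\in[B]$ and independent coins $X(c,a)$ for $c\in[B]$ and $a\in[N]$. Each coin equals $1$ with probability $\lambda$. We call this distribution of points $P$. It does not depend on the functions $g_w$.

The pair $(c,a)$ *wins* the race $(w;a_0,\dots,a_j)$ if
$$c_0\le c,\qquad X\big(c',g_{wc'}(a_j)\big)=0\ \text{ for all }c_0\le c'<c,\qquad X(c,a)=1.$$

**Events.** A *slot* is a pair $(i,v)$ of a stage and a leaf. There are $K=TB^{(d-1)T}$ slots. For a given slot, let $w_j$ be the ancestor of $v$ at depth $id+j$, for $j=0,\dots,d$.

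The slot has one event for each label vector $(a_0,\dots,a_{d-1})\in[N]^d$, except that we require $a_0=1$ when $i=0$. The event is the union of a head and a tail. A point is in the *head* if all of the following hold:

- (H1) $I=i$, and $y$ agrees with $v$ outside the positions $id+1,\dots,id+d-1$;
- (H2) it is not a link point, or $h(a_0)=1$;
- (H3) for $j=1,\dots,d-1$, the pair $(v_{id+j},a_j)$ wins the race $(w_{j-1};a_0,\dots,a_{j-1})$.

A point is in the *tail* if it is a link point and
$$I\equiv i+1 \pmod T,\qquad y=v,\qquad h\big(g_{w_d}(a_{d-1})\big)=0.$$

The label $a_j$ is *true* if $a_j=a^\ast(w_j)$, and an event is *true* if all its labels are. A true event of stage $T-1$ is called *final*.

**The scan.** Given a point, let $\bar w$ be the ancestor of $y$ at depth $Id$, and let $h^\ast=h(a^\ast(\bar w))$. The *scan* starts at $\bar w$ and tries to descend $d-1$ levels.

At a node $w$, it visits the race indexed by $w$ and the true labels on the path from $\bar w$ to $w$. It reads the coins $X(c,a^\ast(wc))$ for $c=c_0,\dots,B$ until one equals $1$, and moves to that child. If there is no such coin, the scan fails.

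**Lemma A.1.** *The union of the $K$ true events has $P$-probability at least $1-\zeta$.*

*Proof.* A link point with $h^\ast=0$ lies in the tail of the true event of slot $(I-1\bmod T,\,y)$. For $I=0$, this uses that the root and the leaves all have true label $1$.

Any other point lies in the head of a true event unless its scan fails. The slot is $(I,v)$, where $v$ is $y$ with positions $Id+1,\dots,Id+d-1$ replaced by the choices of the scan.

The scan fails at a given level with probability $\frac1B\sum_{c_0}(1-\lambda)^{B-c_0+1}\le1/(\lambda B)$. Summing over the levels gives at most $\zeta$. ∎

### A.2. Solutions without a final event

We define a second distribution $Q$ on points. Let $\sigma=1$ on link points with $h^\ast=1$, let $\sigma=-1$ on link points with $h^\ast=0$ and $I\ne0$, and let $\sigma=0$ elsewhere. Set
$$\rho=q+\frac{2\gamma T}\eta\,\sigma .$$
Since $\mathbb E_P\sigma=\eta/(2T)$, we have $\mathbb E_P\rho=1$. Also $\rho>0$, because $2\gamma T/\eta\le2/11$ and $q\ge10/11$.

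To sample from $Q$, first draw the stage, leaf, flag and bits with density $\rho$ relative to $P$. Then run the scan, with uniform starts, drawing each coin that it reads with bias $\lambda'$ in place of $\lambda$. Finally, draw everything else as in $P$. The two distributions have the same support.

**Lemma A.2.** *Every event $E$ that is not final has $Q(E)\le q/K$.*

*Proof.* We begin with the head. Condition (H1) has $P$-probability $B^{d-1}/K$ and forces $\bar w=w_0$. Given (H1), condition (H2) has $P$-probability $\beta$.

Consider the conditional $P$-mean of $\sigma\mathbf 1_{\text{(H2)}}$ given (H1). It is $\eta/2$ if $a_0$ is true. If $a_0$ is false, then $i\ne0$, and on link points $\sigma$ is a fair sign independent of $h(a_0)$, so the mean is $0$. Therefore
$$Q(\text{H1, H2})=\frac{B^{d-1}}K\big(q\beta+\gamma T\cdot\mathbf 1[a_0\text{ is true}]\big).$$

Next, condition on (H1), (H2) and the first $j-1$ wins in (H3). There are three cases for the $j$-th win.

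- *One of $a_0,\dots,a_{j-1}$ is false.* The scan never visits this race, so the win has probability $\frac1B\sum_{c_0\le c}(1-\lambda)^{c-c_0}\lambda\le1/B$, where $c=v_{id+j}$.
- *All of $a_0,\dots,a_j$ are true.* The scan visits this race. The same calculation with $\lambda'$ gives at most $1/B$.
- *The first false label is $a_j$.* The scan visits this race but never reads $X(c,a_j)$. The probability is $\frac1B\sum_{c_0\le c}(1-\lambda')^{c-c_0}\lambda\le\frac1{(1+\theta)B}$.

Note that $q\beta+\gamma T=(1+\theta)q\beta$. So the head has $Q$-probability at most $(q\beta+\gamma T)/K$ if $E$ is true, and at most $q\beta/K$ otherwise.

The tail has $P$-probability $\eta/(2K)$. If $i=T-1$, then $\sigma=0$ on the tail. If $i<T-1$, then $\sigma=-1$ on the tail when $g_{w_d}(a_{d-1})=a^\ast(w_d)$, and otherwise $\sigma$ has conditional mean $0$. So the tail always has $Q$-probability at most $q\eta/(2K)$. For a true event with $i<T-1$, it has $Q$-probability $(q\eta/2-\gamma T)/K$.

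Adding the head and the tail, and using $\beta+\eta/2=1$, proves the lemma. ∎

**Lemma A.3.** $\mathrm{KL}(Q\|P)\le\gamma/2$.

*Proof.* We apply the chain rule in the order in which $Q$ is sampled. The first step contributes
$$\mathbb E_P[\rho\ln\rho]\le\operatorname{Var}_P\rho\le(2\gamma T/\eta)^2\,\eta=4\sqrt d\,\gamma^2T^2.$$
Each coin that is read contributes $\mathrm{kl}(\lambda'\|\lambda)$, and the scan reads at most $(d-1)/\lambda'$ coins in expectation. By (4), the scan contributes at most $(d-1)\theta^2/2$.

Since $\gamma\le\eta/10$, we have $q\beta\ge1-0.6\eta$. Moreover,
$$(1+2\eta)(1-0.6\eta)^2-(1-\eta^2)=\eta\,(0.8-1.04\eta+0.72\eta^2)\ge0.$$
Hence $(d-1)/(q\beta)^2=d(1-\eta^2)/(q\beta)^2\le d+2\sqrt d$. The two contributions add up to at most $\gamma^2T^2(d+10\sqrt d)/2=\gamma/2$. ∎

**Lemma A.4.** *Let $M\ge1$, and let $E_1,\dots,E_m$ be a list of at most $KM$ events, possibly with repetitions, none of them final. Put $Z=\frac1M\sum_j\mathbf 1_{E_j}$. Then $\mathbb E_P\,e^{-Z}\ge1-\alpha_0$.*

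*Proof.* Lemma A.2 gives $\mathbb E_QZ\le q$. By Jensen's inequality and Lemma A.3,
$$\mathbb E_P\,e^{-Z}=\mathbb E_Q\Big[e^{-Z}\frac{dP}{dQ}\Big]\ge\exp\big(-\mathbb E_QZ-\mathrm{KL}(Q\|P)\big)\ge e^{-1+\gamma/2}.\qquad∎$$

### A.3. Pointer chasing

**Lemma A.5.** *Players $1,\dots,t$ hold independent uniform functions $g_1,\dots,g_t:[N]\to[N]$. Let $b_0=1$ and $b_i=g_i(b_{i-1})$. In each of at most $t-1$ rounds, the players deterministically write $s$ bits each on a blackboard, in the order $t,\dots,1$. Then a list of $k$ labels computed from the blackboard contains $b_t$ with probability at most*
$$k/N+t\sqrt{L/N},\qquad\text{where } L=t^2s+t\log_2N.$$

*Proof.* We may assume that there are exactly $t-1$ rounds. Let $\Pi_r$ consist of the first $r$ rounds together with $b_1,\dots,b_r$. Let $\Delta_r$ be the expected total variation distance between the law of $b_{r+1}$ given $\Pi_r$ and the uniform law. We have $\Delta_0=0$, and the probability in question is at most $k/N+\Delta_{t-1}$. So it suffices to show that $\Delta_r\le\Delta_{r-1}+\sqrt{L/N}$.

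Fixing an initial part of the blackboard and of the pointer chain imposes a separate condition on each function. The functions therefore stay independent under such conditioning.

Let $\Pi'$ be $\Pi_{r-1}$ together with the round-$r$ messages of players $t,\dots,r+1$. Given $\Pi_{r-1}$, these messages are independent of $g_r$. So $b_r$ has the same law given $\Pi'$ as given $\Pi_{r-1}$. Given $\Pi'$, the rest of $\Pi_r$ is determined by $g_1,\dots,g_r$. So $g_{r+1}$ has the same law given $\Pi_r$ as given $\Pi'$.

Let $D(\Pi',a)\in[0,1]$ be the distance from uniform of the law of $g_{r+1}(a)$ given $\Pi'$. These two observations yield
$$\Delta_r=\mathbb E\,D(\Pi',b_r)\le\Delta_{r-1}+\frac1N\sum_a\mathbb E\,D(\Pi',a).$$
The values $g_{r+1}(a)$ are independent, so their mutual informations with $\Pi'$ sum to at most the entropy of $\Pi'$. This entropy is at most $L$ bits. By Pinsker's and Jensen's inequalities, the last term is at most $\sqrt{L/N}$. ∎

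### A.4. The product instance

**Definition A.6.** An *inner system* is a list of subsets of a finite set $W$, together with an integer $M$. It is *complete* if some $M$ of its sets cover $W$. It is *scattered* if, for all $j\le KM$, any $j$ of its sets (with repetitions allowed) leave at least an $e^{-j/M}-\zeta$ fraction of $W$ uncovered.

Given an inner system, put $k=KM$. Draw the functions $g_w$, and independently draw points $\omega_1,\dots,\omega_J$ from $P$. The universe is $[J]\times W$. For every event $E$ and every inner set $A$, the stream contains the set
$$\{j:\omega_j\in E\}\times A.$$
The stages arrive in the order $T-1,\dots,0$. Within a stage, the slots arrive in the left-to-right order of their leaves. Within a slot, we go through the inner sets in order, and for each one we list all label vectors in a fixed order.

There are at most $(KN^d+1)^k$ lists of at most $k$ events. By Hoeffding's inequality and a union bound, some $J=O(k\log N)$ makes the sample *accurate* with probability at least $0.99$. By this we mean that the sample estimates to within $\zeta$ both the probability in Lemma A.1 and $\mathbb E_P\,e^{-Z}$ for every such list.

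**Lemma A.7.** *There is a constant $C=C(p,d,\alpha)$ with the following property. Run a $p$-pass $\alpha$-approximation with $s$ bits of memory on the product instance, where $N\ge C(s+k)$.*

1. *If the inner system is complete, then with probability at least $0.6$ the output covers at least an $\alpha-2\zeta$ fraction of the universe.*
2. *If it is scattered, then with probability at least $0.9$ the output covers at most an $\alpha-3\zeta$ fraction.*

*Proof.* For part 1, take the products of the $K$ true events with the $M$ covering sets. By Lemma A.1, on an accurate sample these $k$ sets cover at least a $1-2\zeta$ fraction. The claim follows, since $0.99\cdot2/3>0.6$.

For part 2, we first show that the output is unlikely to use a final event. Fix a leaf $v$, and let $u_1,\dots,u_t$ be its ancestors at depths $1,\dots,t$, where $t=Td-1\ge p+1$. The last label of the final event of slot $(T-1,v)$ is
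$$a^\ast(u_t)=g_{u_t}(\cdots g_{u_1}(1)\cdots).$$
Fix the sample, the coins of the algorithm, and all functions other than $g_{u_1},\dots,g_{u_t}$.

We now locate the sets that depend on these $t$ functions. For $1\le j<d$, the function $g_{u_{id+j}}$ is used only by the stage-$i$ slots whose leaves lie below a right sibling of $u_{id+j}$. The function $g_{u_{id+d}}$ is used only by the stage-$i$ slots whose leaves lie below $u_{id+d}$. These are $t$ disjoint, possibly empty, intervals of the stream, and they occur in the order $u_t,\dots,u_1$.

Hence $t$ players, each holding one function, can simulate a pass in one round of Lemma A.5 by writing down memory states. The last labels of the output sets form a list of at most $k$ labels. A union bound over $v$ shows that the output uses a final event with probability at most $K\big(k/N+t\sqrt{L/N}\big)$. This is at most $0.09$ when $C$ is large enough.

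Suppose now that the output uses no final event and that the sample is accurate. Define $Z$ from the events of the output, as in Lemma A.4. The fiber $\{j\}\times W$ receives $MZ(\omega_j)$ inner sets, so at least an $e^{-Z(\omega_j)}-\zeta$ fraction of it is uncovered. Averaging over $j$ and applying Lemma A.4, the covered fraction is at most $\alpha_0+2\zeta=\alpha-3\zeta$. ∎

### A.5. Proof of the main theorem

We reduce from multi-party set disjointness.

**Fact A.8** (Chakrabarti et al., 2003)**.** *Fix $M\ge2$. Suppose that $M$ players hold sets $D_1,\dots,D_M\subseteq[N]$, which either are pairwise disjoint, or share one element and are otherwise disjoint. Any public-coin blackboard protocol that distinguishes the two cases with constant error below $1/2$ uses $\Omega(N)$ bits.*

*Proof of Theorem 1.1.* Let $M=\lceil2/\zeta\rceil$, $k=KM$ and $N=\lfloor(n/k)^{1/(d+1)}\rfloor$. Consider an algorithm with $s$ bits of memory. If $N<C(s+k)$, then $s=\Omega(N)$ and we are done, so assume otherwise.

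Fix colorings $\chi_b:W\to[M]$ for $b\in[N]$ with the following property: any $j\le k$ color classes taken from distinct colorings leave at least a $(1-1/M)^j-\zeta/2$ fraction of $W$ uncovered. By Hoeffding's inequality and a union bound, random colorings have this property with positive probability for some $|W|=O(\log N)$.

For each $b\in[N]$, player $i$ contributes the inner set $\chi_b^{-1}(i)$ if $b\in D_i$, and the empty set otherwise. The inner sets are listed player by player.

If the $D_i$ share an element, the inner system is complete. If they are disjoint, distinct nonempty inner sets come from distinct colorings. The system is then scattered, because
$$(1-1/M)^j\ge e^{-j/M}(1-j/M^2)\ge e^{-j/M}-1/M .$$

The product instance has at most $kN^{d+1}\le n$ sets, and we pad it to length $n$ with empty sets. Its universe has size $O(\log^2n)$.

The players draw the functions and the sample with public coins. They simulate the algorithm with $pKM$ messages of $s$ bits each. With $k$ more bits they announce, for each output set, whether its index $b$ lies in the corresponding $D_i$. Everyone can then compute the coverage of the output, which distinguishes the two cases by Lemma A.7.

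Fact A.8 gives $pKMs+k=\Omega(N)$. Thus $s=\Omega(n^{1/(d+1)})$. ∎

## B. Impossibility Result for Polynomial-Time Algorithms

Against efficient algorithms, the inner system can be much smaller than $N$. We use the following form of Feige's theorem, from Feige et al. (2004); see also Ezra et al. (2024).

**Fact B.1.** *For all constants $c,\zeta>0$, given a set system and an integer $M$, it is NP-hard to distinguish the following two cases:*

- *some $M$ sets cover the universe;*
- *for every $j\le cM$, any $j$ sets cover at most a $1-e^{-j/M}+\zeta$ fraction of it.*

With $c=K$, this says that distinguishing complete from scattered inner systems is NP-hard.

*Proof of Theorem 1.5.* Suppose that such an algorithm exists. Given an inner system of size $m$, with $M\le m$, build the product instance with $N=m^a$ for a large constant $a$. A point has $O(N^d)$ components, so the instance can be sampled in polynomial time, up to negligible statistical error.

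The instance has $n\le KmN^d$, $k\le Km$ and $|U|=O(m^2\log N)$. The algorithm therefore uses $s\le N^{d\delta}\operatorname{poly}(m,\log N)$ bits. Since $d\delta<1$, we have $N\ge C(s+k)$ once $a$ and $m$ are large enough.

By Lemma A.7, running the algorithm and evaluating its output distinguishes the two cases with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. The last sentence of the theorem is proved in Appendix D. ∎

## C. Sampled-P-Pass Algorithm

In this section we prove Theorem 1.2. We first assume that a value $v\in[\mathrm{OPT}/(1+\varepsilon),\mathrm{OPT}]$ is known. Set
$$\tau_r=e^{-r/p}\,\frac vk,\qquad \mu=\Big(\frac nk\Big)^{1/(d+1)},\qquad \xi=\frac{(d+1)(p+1)}{2p^3}.$$

> **Algorithm 2: Sampled-P-Pass**
>
> Start with $S=\emptyset$. In round $r=1,\dots,p$, do the following.
>
> 1. **Greedy phase** (only for $r\ge2$). While $|S|<k$ and some $z\in R_r$ has $f(z|S)\ge\tau_r$, add the element of $R_r$ with the largest marginal gain. Break ties by stream position.
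> 2. **Pass.** Add each arriving $z$ to $S$ if $|S|<k$ and $f(z|S)\ge\tau_r$. Independently, put $z$ in $R_{r+1}$ with probability $\pi_{r+1}(z)=\mu^{j-d}$, where $j$ is the number of greedy phases so far that overlooked $z$.

A greedy phase *overlooks* $z$ if either of the following holds:

- at some step, $z$ had strictly larger marginal gain than the element that was added;
- the phase ended with $|S|<k$ and $f(z|S)\ge\tau_r$.

The count $j$ can be computed when $z$ arrives, with $O(k+p)$ queries on feasible sets. We only need the order of $S$ and the boundaries of the phases.

An element of $R_r$ is never overlooked in round $r$, and an element with $j=d$ is always sampled. So every element is overlooked at most $d$ times.

### C.1. Approximation guarantee

**Lemma C.1.** *Algorithm 2 always returns a set with $f(S)\ge(1-e^{-1+\xi})\,v$.*

*Proof.* If $|S|<k$ at the end, all marginal gains are below $\tau_p$. Then $f(S)\ge\mathrm{OPT}-k\tau_p\ge(1-1/e)v$.

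So let $|S|=k$, and let $m_1,\dots,m_k$ be the gains of its elements at the times they were added. Define
$$\tau_\ast=\min\{\tau_0,m_1,\dots,m_k\}\ge\tau_p,\qquad \Phi(\tau)=\sum_{i:\,m_i\ge\tau}m_i .$$
Let $b_1=k$. For $r\ge2$, let $b_r$ be the number of elements of $\mathcal O$ overlooked in round $r$. Then $\sum_rb_r\le(d+1)k$.

We claim that for $\tau>\tau_\ast$ with $\tau\in(\tau_r,\tau_{r-1}]$,
$$\Phi(\tau)\ge v-k\tau-b_r(\tau_{r-1}-\tau).\tag{5}$$
For $r=1$ the right side is zero, so let $r\ge2$. Let $S'$ be the solution just before the first element with gain below $\tau$ is added. Then $\Phi(\tau)\ge f(S')$.

That element is added in round $r$ or later. So pass $r-1$ ended with $|S|<k$, and all marginal gains on $S'$ are below $\tau_{r-1}$.

Now take $o\in\mathcal O$ that is not overlooked in round $r$. If the element is added during greedy phase $r$, then $f(o|S')$ is at most its gain, which is below $\tau$. If it is added later, then $f(o|S')<\tau_r<\tau$. Therefore $\mathrm{OPT}\le f(S')+(k-b_r)\tau+b_r\tau_{r-1}$, which proves (5).

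We integrate (5) against $d\tau/\tau^2$. On the left,
$$\int_{\tau_\ast}^{\tau_0}\frac{\Phi(\tau)}{\tau^2}\,d\tau=\sum_im_i\Big(\frac1{\tau_\ast}-\frac1{\min\{m_i,\tau_0\}}\Big)\le\frac{f(S)}{\tau_\ast}-k.$$
On the right, we use
$$\int_{\tau_r}^{\tau_{r-1}}\frac{\tau_{r-1}-\tau}{\tau^2}\,d\tau=e^{1/p}-1-\frac1p\le\frac{p+1}{2p^3}.$$
With $y=\ln(\tau_0/\tau_\ast)$, the integral of the right side is at least $v/\tau_\ast-k-ky-k\xi$. Comparing the two sides gives
$$v-f(S)\le k\tau_\ast(y+\xi)=v\,e^{-y}(y+\xi)\le v\,e^{\xi-1},$$
where the last step uses $t\le e^{t-1}$. ∎

### C.2. Memory

**Lemma C.2.** *For every $r$, we have $\mathbb E|R_r|\le2k\mu$.*

*Proof.* Initially $\sum_z\pi_2(z)=n\mu^{-d}=k\mu$. Condition on $R_2,\dots,R_{r-1}$. This fixes $\pi_r$ and the solution at the start of round $r$.

Let $\operatorname{pick}(R)$ be the set that greedy phase $r$ would add if its sample were $R$. If $z\notin\operatorname{pick}(R_r\cup\{z\})$, then the runs on $R_r$ and on $R_r\cup\{z\}$ coincide, and $z$ is not overlooked.

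Only overlooked elements have their probabilities multiplied by $\mu$. By Lemma 2.1, the expected increase of $\sum_z\pi_r(z)$ in round $r$ is at most $\mu\,\mathbb E|\operatorname{pick}(R_r)|$. The greedy phases add at most $k$ elements in total, so the total expected increase is at most $k\mu$. ∎

We abandon a run if its samples exceed $20pk\mu$ elements in total. By Markov's inequality, this happens with probability at most $0.1$.

### C.3. Guessing OPT

We follow Badanidiyuru et al. (2014). During the first pass, let $m$ be the largest singleton value seen so far, including the current element. Maintain a run for each power $v$ of $1+\varepsilon$ in $[m/(1+\varepsilon),\,ekm]$.

A larger guess has $\tau_1>m$, so it has accepted nothing and can be started when it enters the range. The sample $R_2$ does not depend on $v$ and is shared by all runs.

There are $O(\varepsilon^{-1}\log2k)$ runs at any time. After the first pass, one of them has $v\in[\mathrm{OPT}/(1+\varepsilon),\mathrm{OPT}]$. We return the best solution among the runs, and Theorem 1.2 follows from Lemmas C.1 and C.2. ∎

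## D. Proof of the Trade-off

*Proof of Corollary 1.3.* For the upper bound, P-Pass needs $O(1/\varepsilon)$ passes. Theorem 1.2 with $d+1=\lceil1/\delta\rceil$ has loss arbitrarily close to $(e^\xi-1)/e$. So $O(1/\sqrt{\delta\varepsilon})$ passes also suffice, and as $\varepsilon\to0$ it is enough to take $(1+o(1))\sqrt{\lceil1/\delta\rceil/(2e\varepsilon)}$ passes.

For the lower bound, let $p=p^\ast$ and $d_0=\lceil1/\delta\rceil-2\ge1/(3\delta)$. Every $d\le d_0$ has $1/(d+1)>\delta$. Theorem 1.1 therefore forces
$$\varepsilon\ge\frac{e^{\gamma/2}-1}e\ge\frac1{2e\,(d+10\sqrt d)\,T^2}.\tag{6}$$
Take $d=\min\{d_0,p+2\}$. Then $T\le6p/d$, so (6) gives
$$\varepsilon=\Omega(d/p^2)=\Omega\big(\min\{1/(\delta p^2),\ 1/p\}\big).$$
This is the claimed bound on $p$.

For the leading constant, take $d=d_0$. Since $p+2>d_0(T-1)$, inequality (6) gives
$$p\ge\sqrt{\frac{d_0}{2e\varepsilon\,(1+10/\sqrt{d_0})}}-d_0-2=\frac{1-O(\sqrt\delta)-o(1)}{\sqrt{2e\delta\varepsilon}}.$$

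Finally, consider polynomial-time algorithms and any $\delta<1$. Both upper bounds are achieved in polynomial time. The lower bound follows in the same way from the first part of Theorem 1.5, with $d_0=\lceil1/\delta\rceil-1\ge1/(2\delta)$. ∎
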